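\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=25mm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Hilb}{\mathbb H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}
\newtheorem{example}[equation]{Example}

\title{The Optimal Number of Rounds for a\\ Parallel Active Set Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
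Consider a polyhedron in a Hilbert space, defined by $r$ inequalities of rank $n$, and a smooth strongly convex function available through a black box that minimizes it over affine spaces. We determine how many calls are needed to find the exact minimizer over the polyhedron. For every fixed condition number $\kappa>1$, the worst-case optimal number of rounds with $W$ parallel calls per round is
\[
\Theta\Bigl(1+\frac{n\log(2r/n)}{\log(2W)}\Bigr).
\]
The upper bound holds for every polyhedron. It involves no accuracy, bit size, Hoffman constant or strict complementarity margin. It comes from a new fast-fail test, under which only logarithmically many of the polyhedron's affine spaces reach the black box in a sequential run. The lower bound holds for all randomized algorithms and for calls on arbitrary affine spaces. We also give a sequential version whose number of calls is polynomial in $n$, $\log r$ and $\log\kappa$, and we show that non-convex polyhedra require exponentially many calls.
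\end{abstract}

\section{Introduction}

An active set method minimizes a convex function over a polyhedron by solving subproblems in which some inequalities become equalities and the others are dropped. Such a method stops at the exact solution, but the number of subproblems is hard to control.

Neimand and Sab\u au \cite{NS} study this reduction with the equality-constrained solver treated as a black box. Their algorithm reviews the $N$ intersections of the constraint hyperplanes in order of codimension and skips those rejected by a fast-fail test. With $r$ inequalities of rank $n$, it takes about $n$ rounds on about $r^n$ processors, and it may call the black box on all $N$ spaces. They close with two aims: a better rule for choosing the next candidate, and a proof that only a vanishing fraction of the candidates reaches the black box. Behind both lies the question we answer here. How many calls, and how many parallel rounds, does the reduction require?

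Earlier bounds are of two kinds. Combinatorial methods \cite{Clarkson,Gaertner,MSW} ignore the numerical data and use $e^{O(\sqrt{n\log n})}\log r$ calls in expectation. Balig\'acs, Disser and Mosis \cite{BDM} recently proved that the standard abstraction of such methods, finding the sink of an acyclic unique sink orientation, requires $n^{\Omega(\log n)}$ queries.

Numerical methods depend on the instance. The active set identification bound of Nutini, Schmidt and Hare \cite{NSH} depends on a strict complementarity margin. D\'iaz et al.\ \cite{Diaz} allow degeneracy, but their bounds depend on a stability radius and an error bound constant. The technique of Tardos \cite{Tardos} leaves a dependence on the constraint matrix. The exact oracle algorithms of \cite{DVZ} and \cite{Jiang} depend, respectively, on a condition measure of the constraints and on the bit size of the minimizer. We know of no earlier bound for general polyhedra that is polynomial in $n$ and $r$ alone, even for objectives with condition number $2$.

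Our method rests on one observation. The minimizer over a wrong affine space is still an approximate solution, and its error is comparable to the precision needed to recognize that space as wrong. A few gradient steps from it therefore expose every candidate that is at least as wrong. If the space was chosen at random, this is half of the candidates on average, however widely their errors differ in scale.

Several ingredients are classical. Alternating gradient projection with subspace minimization appears in Mor\'e and Toraldo \cite{MT}. Our residual bound is of the type proved by Pang \cite{Pang}, and Facchinei, Fischer and Kanzow \cite{FFK} use such residuals to identify constraints. Ye \cite{Ye} turns contraction into permanent elimination of actions in Markov decision problems. Our lower bound reveals a hidden string piece by piece, in the tradition of Nemirovski \cite{Nem}. What is new is the elimination of whole affine spaces by comparison with a random one, and a family of instances that resists exact minimization over arbitrary affine spaces.

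{\it Contributions of the Paper:} With $W$ processors, our algorithm finds the exact minimizer in at most $3+\log N/\log(W+1)$ stages in expectation. A stage is one round of equality-constrained solves followed by $O(\kappa\log 2\kappa)$ gradient evaluations (Theorem \ref{thm:stages}). We prove a matching lower bound for every fixed $\kappa>1$ (Theorem \ref{thm:lower} and Corollary \ref{cor:tight}). Thus $\Theta(n\log(2r/n))$ sequential calls are necessary and sufficient, and $O(n)$ rounds need only $r$ processors. We also give a deterministic version, a version that queries only the polyhedron's own affine spaces, and a version that is independent of the choice of coordinates.

These bounds count accesses to the objective. As in \cite{NS}, the test is applied to up to $N$ spaces, so the remaining arithmetic is not polynomial in $n$ in general. We do not obtain a polynomial bound for convex objectives with no bound on $\kappa$.

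Section \ref{sec:algo} gives the definitions, the test and the algorithm. Section \ref{sec:proofs} proves correctness and the upper bounds. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:nonconvex} treats non-convex polyhedra.

\section{The Algorithm}\label{sec:algo}

\subsection{Definitions}

\begin{definition}
Let $P$ be the intersection of $r$ closed half-spaces in a real Hilbert space $\Hilb$, whose normals span a space of dimension $n\ge1$. Following \cite{NS}, an \textbf{affine space of} $P$ is a nonempty intersection of some of the bounding hyperplanes, including $\Hilb$ itself. We write $\cA_P$ for the set of these spaces and $N=|\cA_P|$. Each is cut out by at most $n$ hyperplanes, so
\[
N\le\sum_{i=0}^n\binom ri\le(er/n)^n .
\]
\end{definition}

Emptiness of $P$ can be decided without the objective, so we assume $P\neq\emptyset$. Its interior may be empty.

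\begin{definition}\label{def:f}
The \textbf{objective} is a differentiable $f:\Hilb\to\R$ such that, for known constants $0<\mu\le L$ and all $x,z$,
\[
\tfrac\mu2\|z-x\|^2\le f(z)-f(x)-\ip{\nabla f(x)}{z-x}\le\tfrac L2\|z-x\|^2 .
\]
Its \textbf{condition number} is $\kappa=L/\mu$. For a nonempty closed convex set $C$, we write $\Pi_C$ for the projection onto $C$ and $x_C$ for the minimizer of $f$ over $C$. We put $x^*=x_P$.
\end{definition}

\begin{definition}
A \textbf{call} to the black box names a nonempty closed affine space $A$ and returns $x_A$, $f(x_A)$ and $\nabla f(x_A)$. A point is an affine space, so a gradient evaluation counts as a call. A \textbf{round} is a set of at most $W$ calls, all chosen before any is answered. Computations that do not access $f$, including projections onto $P$, are not counted.
\end{definition}

\begin{remark}
We may assume $\Hilb=\R^n$. Let $V$ be the span of the normals, and put $\varphi(z)=\min_{z+V^\perp}f$ for $z\in V$. Partial minimization preserves both inequalities of Definition \ref{def:f}. A call for $\varphi$ on $A\subseteq V$ is a call for $f$ on $A+V^\perp$, and it also returns the corresponding point of $\Hilb$. We work in $\R^n$ from now on.
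\end{remark}

\subsection{A Fast-Fail Test}

\begin{definition}
Let $Tx=x-\nabla f(x)/L$. The \textbf{residual} of a point $x$ and the \textbf{defect} of a space $A\in\cA_P$ at a point $y$ are
\[
\rho(x)=\|x-\Pi_PTx\|,\qquad \delta_A(y)=\|\Pi_ATy-\Pi_PTy\| .
\]
The \textbf{true defect} of $A$ is $\delta_A^*=\delta_A(x^*)$.
\end{definition}

The test rejects $A$ when $\delta_A(y)$ exceeds a threshold. A single gradient, at $y$, suffices to test every affine space of $P$. The true defects are unknown to the algorithm and appear only in the analysis.

\subsection{The Algorithm}

We use a subroutine $\textsc{Refine}(x,D)$. It receives a point $x$, with its gradient, such that $\|x-x^*\|\le D$. It returns a point $y$, with its gradient, such that
\[
\|y-x^*\|\le\frac{D}{10\kappa^2}.
\]
By default it applies the map $\Pi_PT$ to $x$ a total of $\lceil\kappa\ln(10\kappa^2)\rceil$ times. Lemma \ref{lem:refine} justifies this and gives alternatives. One pass through the loop of Algorithm \ref{algo} is a \textbf{stage}.

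\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{The half-spaces of $P$, the black box for $f$, and $\mu$, $L$, $W$}
\KwOut{$x^*$}
$\cL\gets\cA_P$\;
\While{true}{
 Choose a uniformly random $\cS\subseteq\cL$ of size $\min(W,|\cL|)$\;
 \lForEach{$A\in\cS$ {\bf in parallel}}{call the black box on $A$}
 $x\gets$ a point of least residual among the $x_A$, $A\in\cS$; \ $\rho\gets\rho(x)$\;
 \lIf{$\rho=0$}{\Return $x$}
 $y\gets\textsc{Refine}(x,\kappa\rho)$\;
 \ForEach{$A\in\cL$ {\bf in parallel}}{
  \lIf{$\delta_A(y)>\rho/(5\kappa)$}{remove $A$ from $\cL$}
 }
}
\caption{Finds the minimizer of $f$ over $P$.}\label{algo}
\end{algorithm}

\subsection{An Example}

\begin{example}\label{ex:orthant}
Let $P$ be the nonnegative orthant. Its $2^n$ affine spaces are $A_S=\{x\mid x_j=0\text{ for }j\in S\}$. For $f(x)=\frac12\sum_j(x_j+1)^2$, dropping any constraint from $S$ gives a minimizer that violates it. The test of \cite{NS} therefore rejects nothing, and that algorithm makes $2^n$ calls.

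For our test and any objective, put $w=Ty$. Then
\[
\delta_{A_S}(y)^2=\sum_{j\in S,\;w_j>0}w_j^2+\sum_{j\notin S,\;w_j<0}w_j^2 .
\]
So the test settles the status of every coordinate with $|w_j|$ above the threshold. If the entries of $Tx^*$ have widely separated magnitudes, gradient steps may take arbitrarily long to pass from one magnitude to the next. A sampled $S$ is correct on all settled coordinates, so a single call reaches the magnitude of the largest unsettled one. With $W=1$, the expected number of stages is at most $n+3$.
\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary Proofs}

\begin{lemma}\label{lem:residual}
For every nonempty closed convex set $C$, the map $\Pi_CT$ is a contraction with factor $1-1/\kappa$ and fixed point $x_C$. For every $x$,
\[
\frac1\kappa\|x-x_C\|\le\|x-\Pi_CTx\|\le2\|x-x_C\| .
\]
\end{lemma}

\begin{proof}
Put $q=1-1/\kappa$. The map $T$ is the gradient of $\frac12\|x\|^2-f(x)/L$. By Definition \ref{def:f}, this function exceeds its linearization at $x$ by an amount between $0$ and $\frac q2\|z-x\|^2$ at each $z$. Its gradient is therefore $q$-Lipschitz \cite[Theorem 2.1.5]{Nesterov}. Projections are nonexpansive, and $x_C=\Pi_CTx_C$ is the first-order optimality condition. Hence $\|\Pi_CTx-x_C\|\le q\|x-x_C\|$, and both bounds follow from the triangle inequality.
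\end{proof}

We apply the lemma with $C=P$, and then with $C=A$ at the point $x^*$. Since $\Pi_PTx^*=x^*$, we obtain
\begin{align}
\tfrac1\kappa\|x-x^*\|&\le\rho(x)\le2\|x-x^*\|,\label{eq:rho}\\
\tfrac1\kappa\|x_A-x^*\|&\le\ \delta_A^*\ \le2\|x_A-x^*\|.\label{eq:delta}
\end{align}
Both $\Pi_AT$ and $\Pi_PT$ are nonexpansive, so also
\begin{equation}\label{eq:lip}
|\delta_A(y)-\delta_A^*|\le2\|y-x^*\| .
\end{equation}

\begin{lemma}\label{lem:exists}
Some $A^*\in\cA_P$ has $x_{A^*}=x^*$.
\end{lemma}

\begin{proof}
Let $A^*$ be the intersection of the hyperplanes of $P$ that contain $x^*$. All other inequalities are strict at $x^*$, so a neighborhood of $x^*$ in $A^*$ lies in $P$. Thus $x^*$ is a local, and hence global, minimizer over $A^*$.
\end{proof}

\subsection{What the Test Keeps}

\begin{proposition}\label{prop:test}
Consider a stage in which Algorithm \ref{algo} does not return.
\begin{enumerate}
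\item[(i)] No $A$ with $x_A=x^*$ is removed.
\item[(ii)] Every $A$ that remains in $\cL$ has $\delta_A^*<\min_{B\in\cS}\delta_B^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:rho} we have $\|x-x^*\|\le\kappa\rho$. The input to \textsc{Refine} is therefore valid, and $\|y-x^*\|\le\rho/(10\kappa)$. By \eqref{eq:lip},
\[
|\delta_A(y)-\delta_A^*|\le\frac{\rho}{5\kappa}\qquad\text{for every }A\in\cA_P.
\]
If $x_A=x^*$, then $\delta_A^*=0$ by \eqref{eq:delta}, so $A$ passes the test. This proves (i).

Every $A$ that passes has $\delta_A^*\le2\rho/(5\kappa)$. For $B\in\cS$, on the other hand, \eqref{eq:delta}, \eqref{eq:rho} and $\rho>0$ give
\[
\delta_B^*\ge\frac{\|x_B-x^*\|}{\kappa}\ge\frac{\rho(x_B)}{2\kappa}\ge\frac{\rho}{2\kappa}>\frac{2\rho}{5\kappa}.
\]
This proves (ii).
\end{proof}

\subsection{Functional Correctness}

\begin{lemma}\label{lem:refine}
\textsc{Refine} can be implemented deterministically with any one of the following:
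\begin{enumerate}
\item[(a)] $\lceil\kappa\ln(10\kappa^2)\rceil$ calls on single points;
\item[(b)] $O(n\kappa\log2\kappa)$ calls, all on affine spaces of $P$;
\item[(c)] $O(n\log2\kappa)$ calls on single points;
\item[(d)] one round of at most $(41\kappa^3)^n$ calls on single points.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{lem:residual}, each application of $\Pi_PT$ multiplies the distance to $x^*$ by at most $e^{-1/\kappa}$.

For (b) and (c), put $x^+=\Pi_PTx$. This point minimizes $f(x)+\ip{\nabla f(x)}{z-x}+\frac L2\|z-x\|^2$ over $z\in P$. Definition \ref{def:f} then gives
\begin{equation}\label{eq:step}
f(x^+)\le f(z)+\tfrac{L-\mu}2\|z-x\|^2\qquad(z\in P).
\end{equation}
Taking $z=x^*$ gives $f(x^+)-f(x^*)\le LD^2/2$. Every $y\in P$ has $\frac\mu2\|y-x^*\|^2\le f(y)-f(x^*)$. It therefore suffices to find $y\in P$ with $f(y)-f(x^*)\le LD^2/(200\kappa^5)$.

(b) We use the minor cycles of Wolfe \cite{Wolfe}. Given $z\in P$, call the black box on the intersection $A$ of the hyperplanes of $P$ through $z$. If $x_A\in P$, stop at $x_A$. Otherwise move $z$ toward $x_A$ as far as $P$ allows, and repeat. A move does not increase $f$. It ends on a hyperplane that does not contain $A$, so the dimension of $A$ drops. After at most $n+1$ calls we have a feasible point, with its gradient, that is no worse than the start.

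Now repeatedly replace $x$ by the result of this procedure started at $x^+$. After the first replacement, $x$ is feasible and its gap $f(x)-f(x^*)$ is at most $LD^2/2$. For feasible $x$, take $z=x+\theta(x^*-x)$ with $\theta=1/\kappa$. Strong convexity gives
\[
f(z)\le f(x)-\theta\bigl(f(x)-f(x^*)\bigr)-\tfrac\mu2\theta(1-\theta)\|x-x^*\|^2 .
\]
The last term cancels the quadratic term in \eqref{eq:step}. Each further replacement thus multiplies the gap by at most $1-1/\kappa$, and $O(\kappa\log2\kappa)$ replacements suffice.

(c) The compact convex set
\[
X=\{z\in P\mid\|z-x^+\|\le D,\ \ip{\nabla f(x^+)}{z-x^+}\le0\}
\]
contains $x^*$. On $X$ we have $f\le f(x^+)+LD^2/2\le f(x^*)+LD^2$. Run the center of gravity method in the affine hull of $X$. After $t$ evaluations of $f$ and $\nabla f$, the best point evaluated has gap at most $(1-1/e)^{t/n}(\max_Xf-\min_Xf)$ \cite[Theorem 2.1]{Bubeck}. So $t=O(n\log2\kappa)$ suffices.

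(d) Put $\epsilon=D/(20\kappa^3)$. The ball of radius $D$ about $x$ is covered by at most $(1+2D/\epsilon)^n\le(41\kappa^3)^n$ balls of radius $\epsilon$. Query their centers and let $y$ have the least residual. By \eqref{eq:rho}, $\rho(y)\le2\epsilon$, and so $\|y-x^*\|\le2\kappa\epsilon=D/(10\kappa^2)$.
\end{proof}

\begin{theorem}\label{thm:correct}
For every outcome of its random choices, Algorithm \ref{algo} terminates and returns $x^*$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:test}(i), the list $\cL$ always contains the space $A^*$ of Lemma \ref{lem:exists}. By Proposition \ref{prop:test}(ii), a stage that does not return removes all of $\cS$. Hence some stage returns. The returned point has residual zero, so it equals $x^*$ by \eqref{eq:rho}.
\end{proof}

\subsection{Complexity}

\begin{theorem}\label{thm:stages}
Algorithm \ref{algo} runs for more than $k$ stages with probability at most $N(W+1)^{-k}$. The expected number of stages is at most
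\[
3+\frac{\log N}{\log(W+1)}\le3+\frac{n\log(er/n)}{\log(W+1)} .
\]
\end{theorem}

\begin{proof}
Let $m_k$ be the size of $\cL$ after $k$ stages, with $m_k=0$ if the algorithm has returned. Condition on the first $k$ stages. If $0<m_k\le W$, the next stage samples $A^*$ and returns.

Suppose $m_k>W$, and order $\cL$ by true defect, breaking ties arbitrarily. By Proposition \ref{prop:test}(ii), only spaces that precede the whole sample can remain. The sample divides the other $m_k-W$ spaces into $W+1$ gaps of equal expected size. In all cases, then, $\mathbb E\,m_{k+1}\le\mathbb E\,m_k/(W+1)$.

It follows that $\Pr(m_k\ge1)\le N(W+1)^{-k}$. Summing $\min\{1,N(W+1)^{-k}\}$ over $k\ge0$ bounds the expectation.
\end{proof}

With $W=1$ and Lemma \ref{lem:refine}(a), the expected fraction of $\cA_P$ that reaches the black box is at most $(3+\log_2N)/N$, on every polyhedron. With (b) we obtain a pure active set method that solves $O(n^2\log(2r/n)\,\kappa\log2\kappa)$ subproblems in expectation. With (d), once $W\ge(41\kappa^3)^n$, a stage takes only two rounds.

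Implementation (c) gives a bound that does not depend on the choice of coordinates. In the next theorem, $\kappa$ measures only how far $f$ is from being quadratic.

\begin{theorem}\label{thm:metric}
Suppose $f:\R^n\to\R$ satisfies Definition \ref{def:f} with $\mu=1$ and $L=\kappa$ in the norm $|\cdot|$ of some unknown inner product. Given $\kappa$, one can find $x^*$ with $O(n^3\log(2r/n)\log2\kappa)$ calls in expectation.
\end{theorem}

\begin{proof}
Let $V_k$ be the span of the first $k$ standard basis vectors. For $k=1,\dots,n$, call the black box on $V_{k-1}$ and on $e_k+V_{k-1}$. Let $u_k$ be the second minimizer minus the first, and let $\gamma_k$ be the corresponding difference of gradients. Then $u_k\in e_k+V_{k-1}$, so the $u_k$ form a basis. Moreover,
\[
\gamma_k\perp V_{k-1},\qquad t_k:=\ip{\gamma_k}{u_k}\ge|u_k|^2,\qquad|\ip{\gamma_k}{z}|\le\kappa\sqrt{t_k}\,|z|\quad\text{for all }z .
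\]
Write $z=\sum_j\xi_ju_j/\sqrt{t_j}$. Then $|z|\le\|\xi\|_1\le\sqrt n\,\|\xi\|_2$. Pairing $z$ with $\gamma_k/\sqrt{t_k}$ removes the terms with $j<k$ and gives
\[
|\xi_k|\le\kappa\Bigl(|z|+\sum_{j>k}|\xi_j|\Bigr).
\]
By downward induction on $k$, we get $\|\xi\|_2\le\|\xi\|_1\le(1+\kappa)^n|z|$.

In the known coordinates $\xi$, Definition \ref{def:f} therefore holds with $\mu'=(1+\kappa)^{-2n}$ and $L'=n\kappa$. Since $\log(L'/\mu')=O(n\log2\kappa)$, a stage using Lemma \ref{lem:refine}(c) costs $O(n^2\log2\kappa)$ calls. Apply Theorem \ref{thm:stages} with $W=1$.
\end{proof}

Polynomially many processors make randomization unnecessary.

\begin{theorem}
If $W\ge\max(2,n^6)$, the sets $\cS$ can be chosen deterministically, each of size $O(W)$, so that there are at most $1+3\log N/\log W$ stages.
\end{theorem}

\begin{proof}
Write $\Pi_Az=E_Az+p_A$, where $E_A$ is an orthogonal projection matrix and $p_A$ is orthogonal to its range. With $w=Tx^*$,
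\[
(\delta_A^*)^2=\ip{E_Aw}{w-2x^*}+\|p_A\|^2-2\ip{p_A}{x^*}+\|x^*\|^2 .
\]
This is an affine function of the known vector $(E_A,p_A,\|p_A\|^2)\in\R^d$, where $d=n^2+n+1$. So each set $\{A\in\cL\mid\delta_A^*<t\}$ is cut out by a half-space of $\R^d$.

By Haussler and Welzl \cite{HW}, every finite set in $\R^d$ has a subset of size $O(\frac d\epsilon\log\frac d\epsilon)$ that meets every half-space containing more than an $\epsilon$ fraction of the set. Let $\cS$ be such a subset for $\epsilon=W^{-1/3}$. Its size is $O(W^{2/3}\log W)=O(W)$. By Proposition \ref{prop:test}(ii), each stage leaves at most an $\epsilon$ fraction of $\cL$, and $\cL$ is never empty.
\end{proof}

\begin{remark}
For implementation (a), the conditioning need only be local. Suppose $f$ is convex, $\mu I\preceq\nabla^2f\preceq LI$ on the ball $U$ of known radius $D$ about $x^*$, and a point of $U$ is given. Refine this point once and apply the test with threshold $D/(5\kappa^2)$. The space $A^*$ remains, and every remaining $A$ has $\delta_A^*<D/\kappa$. For such $A$ the map $\Pi_AT$ sends $U$ into its interior, so $x_A\in U$. All later points lie in $U$, and the proofs apply unchanged.
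\end{remark}

\section{The Lower Bound}\label{sec:lower}

A call may name any affine space, and its answer has infinite precision. To resist such calls we use the one constraint that all answers share. If $z,z'\in A$ and $\gamma,\gamma'$ are normal to $A$, then $\ip{z-z'}{\gamma-\gamma'}=0$. We choose the possible solutions so that this inner product is negative between any two of them. No affine space can then come close to more than one.

\subsection{The Instances}

Fix $r\ge n\ge2$ and $\kappa>1$. Put
\[
d=\lfloor n/2\rfloor,\qquad b=\lfloor\log_2(r/d)\rfloor,\qquad h=db\ge\tfrac n6\log_2(2r/n).
\]
Let $\psi:\R^n\to[0,1]$ be smooth, equal to $1$ on the ball of radius $\frac12$, and compactly supported in the open unit ball. Let $M$ bound $\|\nabla\psi\|$ and $\|\nabla^2\psi\|$. Choose $\lambda>0$ with
\[
\sqrt\lambda\le\frac1{80},\qquad 9M\sqrt\lambda\le\eta:=\frac{\kappa-1}{\kappa+1}.
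\]

\begin{definition}
For a binary string $c$ of length $k\le h$, let
\[
\tau(c)=\sum_{i=1}^kc_i\lambda^ie_{j(i)}\in[0,1]^d,
\]
where $j(i)\in\{1,\dots,d\}$ is congruent to $i$ modulo $d$. With $\tau=\tau(c)$ and squares taken coordinatewise, put
\[
x(c)=(\tau,\tfrac12\tau^2),\qquad g(c)=(-\tau,\mathbf 1),\qquad w(c)=x(c)-g(c).
\]
A string of length $h$ is a \textbf{key}. Let $\Theta_j=\{\tau(a)_j\mid a\text{ a key}\}$ and
\[
P=\{(s,t)\in\R^d\times\R^d\mid t_j\ge\theta s_j-\tfrac12\theta^2\text{ for all }j\text{ and }\theta\in\Theta_j\}.
\]
If $n$ is odd, we append an unconstrained coordinate in which $x(c)$ and $g(c)$ are zero.
\end{definition}

The polyhedron has $d2^b\le r$ inequalities. For strings $c,c'$ and $\Delta=\|\tau(c)-\tau(c')\|$, we have
\begin{equation}\label{eq:pairs}
\|x(c)-x(c')\|\le2\Delta,\quad\|g(c)-g(c')\|=\Delta,\quad\ip{x(c)-x(c')}{g(c)-g(c')}=-\Delta^2 .
\end{equation}
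If $c\ne c'$ both have length $k$ and first differ at position $i$, then $\Delta\ge\lambda^i-\sum_{l>i}\lambda^l\ge\lambda^k/2$.

Fix a key $a$, and write $a_{\le k}$ for its prefix of length $k$. Abbreviate $x_k=x(a_{\le k})$, $g_k=g(a_{\le k})$ and $w_k=w(a_{\le k})$. Let $B_k$ be the open ball about $x_k$ of radius $R_k=\lambda^{k+1/2}$. Define
\begin{equation}\label{eq:fa}
f_a(z)=\tfrac12\|z-w_0\|^2-\sum_{k=1}^h\psi\Bigl(\frac{z-x_{k-1}}{R_{k-1}}\Bigr)\ip{w_k-w_{k-1}}{z-x_{k-1}} .
\end{equation}
The $k$th term of the sum depends only on $a_{\le k}$ and is compactly supported in $B_{k-1}$.

\begin{lemma}\label{lem:fa}
The balls satisfy $B_0\supseteq B_1\supseteq\dots\supseteq B_h$, and the following hold.
\begin{enumerate}
\item[(i)] $f_a$ satisfies Definition \ref{def:f} with $\mu=1-\eta$ and $L=1+\eta$, so $L/\mu=\kappa$.
\item[(ii)] The minimizer of $f_a$ over $P$ is $x(a)$. Distinct keys have distinct minimizers.
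\item[(iii)] If $z\in B_k$, then $\|\nabla f_a(z)-g_k\|\le5R_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:pairs}, $\|x_k-x_{k-1}\|\le2\lambda^k$ and $\|w_k-w_{k-1}\|\le3\lambda^k$. Since $2\lambda^k+R_k\le R_{k-1}/2$, the ball $B_k$ lies within distance $R_{k-1}/2$ of $x_{k-1}$. So the balls are nested, and the cutoff in the $k$th term equals $1$ on $B_k$.

(i) The Hessian of the $k$th term vanishes outside $B_{k-1}\setminus B_k$. By the product rule, its norm is at most $3M\|w_k-w_{k-1}\|/R_{k-1}\le9M\sqrt\lambda\le\eta$. These sets are disjoint, so $\|\nabla^2f_a-I\|\le\eta$ everywhere.

(ii) All cutoffs equal $1$ near $x_h$, so $\nabla f_a(x_h)=x_h-w_h=g_h$. Put $\tau=\tau(a)$. We have $x_h\in P$ because $\frac12(\tau_j-\theta)^2\ge0$. For $z=(s,t)\in P$,
\[
\ip{g_h}{z-x_h}=\sum_j\bigl(t_j-\tau_js_j+\tfrac12\tau_j^2\bigr)\ge0 .
\]
Hence $x_h=x(a)$ is optimal. Distinct keys give distinct $\tau$.

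(iii) The gradient is $2$-Lipschitz and $z,x_h\in B_k$, so $\|\nabla f_a(z)-g_h\|\le4R_k$. Also $\|g_h-g_k\|\le2\lambda^{k+1}\le R_k$.
\end{proof}

\subsection{What a Call Reveals}

\begin{definition}
An affine space $A\subseteq\R^n$ \textbf{touches} a string $c$ of length $k$ if there are a point $z\in A$ and a vector $\gamma$ normal to $A$ with $\|z-x(c)\|\le5R_k$ and $\|\gamma-g(c)\|\le5R_k$.
\end{definition}

\begin{lemma}\label{lem:touch}
An affine space touches at most one string of each length.
\end{lemma}

\begin{proof}
Suppose it touches distinct strings $c,c'$ of length $k$, through $(z,\gamma)$ and $(z',\gamma')$. Let $\Delta=\|\tau(c)-\tau(c')\|\ge\lambda^k/2$ and $\epsilon=10R_k$. Then $\epsilon\le20\sqrt\lambda\,\Delta\le\Delta/4$. By \eqref{eq:pairs},
\[
0=\ip{z-z'}{\gamma-\gamma'}\le-\Delta^2+3\Delta\epsilon+\epsilon^2<0,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:hide}
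If $A$ does not touch $a_{\le k}$, then a call on $A$ has the same answer for all keys that begin with $a_{\le k}$.
\end{lemma}

\begin{proof}
Let $z$ minimize $f_a$ over $A$. Its gradient is normal to $A$, so Lemma \ref{lem:fa}(iii) forces $z\notin B_k$. Let $a'$ be another key with this prefix. The first $k$ terms of \eqref{eq:fa} agree for $a$ and $a'$, and the later terms of both are compactly supported in $B_k$. So $f_a=f_{a'}$ near $z$. By convexity, $z$ also minimizes $f_{a'}$ over $A$, with the same value and gradient.
\end{proof}

\subsection{Complexity}

\begin{theorem}\label{thm:lower}
Suppose a randomized algorithm uses $R$ rounds of at most $W$ calls on arbitrary affine spaces. If, for every key $a$, it returns the minimizer of $f_a$ over $P$ with probability at least $2/3$, then
\[
R\ge\frac{h}{3(\log_2W+3)}\ge\frac{n\log_2(2r/n)}{18(\log_2W+3)} .
\]
\end{theorem}

\begin{proof}
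Choose $a$ uniformly at random. By fixing the algorithm's random choices, we may assume that it is deterministic and succeeds with probability at least $2/3$ over $a$.

Put $k_0=0$. Let $k_t$ be the least $k$ with $k_{t-1}<k\le h$ such that no space queried in round $t$ touches $a_{\le k}$. If there is no such $k$, put $k_t=h+1$.

We claim that for $k\le h$ the event $\{k_t=k\}$ is determined by $a_{\le k}$, and that on this event so are all answers in the first $t$ rounds. This holds for $t=0$. If it holds for $t-1$, then the queries of round $t$ are determined by $a_{\le k_{t-1}}$. We can then find $k_t$ by reading further bits of $a$ one at a time, and Lemma \ref{lem:hide} shows that the answers are determined by $a_{\le k_t}$. This proves the claim.

Now condition on $k_{t-1}=k\le h$ and on $a_{\le k}$. The queries of round $t$ are fixed, and the remaining bits of $a$ are uniform. If $k_t-k_{t-1}>j\ge1$, then $k+j\le h$ and one of these queries touches $a_{\le k+j}$. By Lemma \ref{lem:touch}, this has probability at most $W2^{-j}$. Therefore
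\[
\mathbb E(k_t-k_{t-1})\le\sum_{j\ge0}\min\{1,W2^{-j}\}\le\log_2W+3 .
\]
By Markov's inequality, $p:=\Pr(k_R\ge h)\le R(\log_2W+3)/h$.

If $k_R<h$, the output is determined by $a_{\le k_R}$ and at least one bit of $a$ is still uniform. By Lemma \ref{lem:fa}(ii), the output is then correct with conditional probability at most $\frac12$. Thus $\frac23\le p+\frac12(1-p)$, which gives $p\ge\frac13$.
\end{proof}

\begin{corollary}\label{cor:tight}
Fix $\kappa>1$, and let $r\ge n\ge2$ and $W\ge1$. In the worst case over polyhedra in $\R^n$ with at most $r$ inequalities and objectives with condition number $\kappa$, the least number of rounds that finds $x^*$ with probability at least $2/3$ is
\[
\Theta\Bigl(1+\frac{n\log(2r/n)}{\log(2W)}\Bigr).
\]
The constant in the lower bound is absolute. The constant in the upper bound is $O(\kappa\log2\kappa)$.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem \ref{thm:lower}, which also gives $R\ge1$. For the upper bound, run $\lceil\log(3N)/\log(W+1)\rceil$ stages and apply Theorem \ref{thm:stages} and Lemma \ref{lem:refine}(a).
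\end{proof}

\begin{remark}
When $\kappa=1$, a single gradient determines $x^*$. The full lower bound appears as soon as $\kappa>1$. In particular, with $r=2n$ and polynomially many processors, $\Omega(n/\log n)$ rounds are necessary.

The bound also applies to methods whose subproblems keep up to $m$ inequalities. Such a subproblem is solved by one round of $2^m$ calls, so these methods need $\Omega\bigl(n\log(2r/n)/(m+\log2W)\bigr)$ rounds.
\end{remark}

\section{Non-Convex Polyhedra}\label{sec:nonconvex}

The second algorithm of \cite{NS} minimizes over a union of convex polyhedra by reviewing its faces. Here the number of calls cannot be made logarithmic in the number of faces, or even polynomial in the number of hyperplanes.

\begin{proposition}
Let $P=\{x\in\R^n\mid|x_j|\ge1\text{ for all }j\}$, whose boundary lies in $2n$ hyperplanes, and let $\kappa>1$. An algorithm that minimizes every objective of condition number $\kappa$ over $P$, with probability at least $2/3$, needs at least $\frac23\,2^n-1$ calls.
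\end{proposition}

\begin{proof}
For $a\in\{-1,1\}^n$, let $f_a(z)=\frac12\|z\|^2-\frac\eta M\psi(z-a)$, with $\psi$, $M$ and $\eta$ as above. Then $\|\nabla^2f_a-I\|\le\eta$, and $a$ is the unique minimizer of $f_a$ over $P$.

Run a deterministic algorithm with $q$ calls on $\frac12\|z\|^2$. The open unit balls about the points $a$ are disjoint, so the returned minimizers lie in at most $q$ of them. For every other $a$, the run on $f_a$ is identical, and its output is correct for at most one such $a$. The success probability for a uniform $a$ is therefore at most $(q+1)2^{-n}$. Averaging extends this to randomized algorithms.
\end{proof}

\section{Conclusion}

For objectives of any fixed condition number $\kappa>1$, we have determined up to a constant factor the trade-off between rounds and processors in reducing inequality constraints to equality constraints. A random candidate is an optimal choice in this sense, and in a sequential run the defect test discards all but logarithmically many candidates. The numerical data of the polyhedron play no role in these bounds.

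Two questions remain open. The first is whether the surviving candidates can be sampled, or replaced by an equally good choice, in polynomial time for every polyhedron. The second is whether polynomially many calls suffice for every strictly convex objective, with no dependence on $\kappa$ at all.

\end{document}
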